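# A short proof of the max{f, p+1} approximation ratio for the partial covering 0–1 integer program

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial covering 0–1 integer program (PCIP) asks for a cheapest 0–1 vector of length $n$ that satisfies all but at most $p$ of $m$ covering constraints, where all data are nonnegative. Takazawa, Mizuno and Kitahara [9] proved that PCIP has a $\max\{f,p+1\}$-approximation algorithm, where $f$ is the maximum number of variables in a constraint. They analyze a primal-dual subroutine on an exponentially large linear program and then remove an additive error by enumeration. We prove their result from one counting lemma and an induction, with no linear program and no enumeration. The running time drops from $O(mn^3)$ to $O(mn^2)$.

**keywords:** Approximation algorithms, Partial covering 0–1 integer program, Local ratio method.

## 1 Introduction

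Let $M$ be a set of $m$ rows and $N$ a set of $n$ columns. Given costs $c_j\ge 0$, coefficients $u_{ij}\ge 0$, demands $d_i>0$ $(i\in M,\ j\in N)$ and an integer $p\ge 0$, we study the problem

$$
\text{PCIP}\left|\begin{array}{lll}
\min & \sum_{j\in N} c_jx_j & \\
\text{s.t.} & \sum_{j\in N} u_{ij}x_j\ge d_i & \text{for all but at most } p \text{ rows } i\in M,\\
& x_j\in\{0,1\} & \text{for all } j\in N.
\end{array}\right. \tag{1}
$$

Write

$$
N_i=\{j\in N\mid u_{ij}>0\},\qquad f=\max_{i\in M}|N_i|,\qquad \alpha=\max\{f,\,p+1\}. \tag{2}
$$

An $\alpha$-approximation algorithm finds, in polynomial time, a feasible solution that costs at most $\alpha$ times the optimum. Table 1 lists the results closest to ours.

Table 1: Approximation algorithms for PCIP and two of its special cases

| Problem | Restriction | Ratio | Method |
|---|---|---|---|
| Covering 0–1 integer program | $p=0$ | $f$ | LP rounding [4], combinatorial [5, 7] |
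| Partial set cover | $u_{ij}\in\{0,1\}$, $d_i=1$ | $f$ | local ratio [1], primal-dual with enumeration [6] |
| PCIP | none | $\alpha$ | primal-dual with enumeration, $O(mn^3)$ time [9] |
| PCIP | none | $\alpha$ | local ratio, $O(mn^2)$ time (this paper) |

Between partial set cover and PCIP lies partial set multi-cover, which has 0–1 coefficients and integer demands. Ran, Shi and Zhang [8] apply the local ratio method to it. Their ratio also depends on the demands and on the largest set size.

The ratio $\alpha$ for PCIP is the main theorem of Takazawa, Mizuno and Kitahara [9], and theirs is the only proof of it that we know. It has two layers. The inner layer extends the primal-dual method of Carnes and Shmoys [3]. It sets up a knapsack-cover relaxation and its dual, and maintains three invariants that bound the cost of all selected columns except the last. The outer layer, following Gandhi, Khuller and Srinivasan [6], pays for the last column. It runs the inner layer once for each candidate for the most expensive column of an optimal solution.

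### Contribution

We prove that PCIP has an $\alpha$-approximation algorithm, for all $f$ and $p$, using a different algorithm from that of [9]. The proof is self-contained. Its main point is that the last column needs no separate treatment if the solution is *minimal*. We give explicit column weights under which every minimal feasible solution is within a factor $\alpha$ of every feasible solution. An induction then gives the theorem. The relaxation, its dual, the invariants, the additive error and the whole outer layer are no longer needed.

The induction is the standard one of the local ratio method of Bar-Yehuda and Even [2]. We use it in the form that Bar-Yehuda [1] gave for partial set cover, and we also take from [1] the idea of capping each weight at the number of rows still required. The truncated coefficients $\min\{1,u_{ij}/d_i\}$ come from the knapsack-cover inequalities of Carr et al. [4]. Their sums over the rows appear in [9], as does the accounting in which a violated row contributes at most $1$ and any other row at most $f$. What we add is a special rule for rows that force a column, and an average over single deletions that extends this accounting to minimal feasible solutions.

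### Assumption and Notation

We identify a 0–1 vector with a set $X\subseteq N$, and write $v(X)=\sum_{j\in X}v_j$ for a vector $v$ indexed by $N$. The set $X$ *satisfies* row $i$ if $u_i(X)=\sum_{j\in X}u_{ij}\ge d_i$, and *violates* it otherwise. It is *feasible* if it violates at most $p$ rows. Supersets of feasible sets are feasible. A feasible set $T$ is *minimal* if $T\setminus\{j\}$ is infeasible for every $j\in T$.

The integer $\alpha$ is defined by (2) for the input and is then kept fixed. We call an instance $I=(M,N,U,d,c,p)$, with $U=(u_{ij})$, *admissible* if

- $N$ is feasible,
- $|N_i|\le\alpha$ for every $i\in M$, and $p+1\le\alpha$.

The input is admissible unless it has no feasible solution, which is detected by testing $N$.

## 2 Main algorithm

In this section we state the property of the weights that we need, give the algorithm and prove the theorem. The weights are constructed, and Lemma 1 is proved, in Section 3.

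**Lemma 1.** *Let $I$ be an admissible instance with $k=m-p\ge1$. In $O(mn)$ time one can compute weights $w_j\ge0$ $(j\in N)$ such that*

*(a) $w(X)\ge k$ for every feasible set $X$,*

*(b) $w(T)\le\alpha k$ for every minimal feasible set $T$.*

The algorithm subtracts a multiple of $w$ from the costs so that some column becomes free. It takes that column, solves the remaining problem, and keeps the column only if it is needed.

**The main algorithm**

**Input:** An admissible instance $I=(M,N,U,d,c,p)$.

**Step 1:** If $m\le p$, output $\emptyset$ and stop.

**Step 2:** Compute the weights $w$ of Lemma 1. Among the columns with $w_j>0$, let $s$ minimize $c_j/w_j$. Set $\delta=c_s/w_s$ and $c'=c-\delta w$.

**Step 3:** Form the instance $I'$ with columns $N\setminus\{s\}$, costs $c'$, demands $d_i-u_{is}$ and the same $p$, discarding the rows whose new demand is not positive. Run the algorithm on $I'$, and let $T'$ be its output.

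**Step 4:** Output $T=T'$ if $T'$ is feasible for $I$, and $T=T'\cup\{s\}$ otherwise.

The column $s$ exists because $w(N)\ge1$ by Lemma 1(a). Its choice gives $\delta\ge0$, $c'\ge0$ and $c'_s=0$. A set $Y\subseteq N\setminus\{s\}$ violates in $I'$ exactly the rows that $Y\cup\{s\}$ violates in $I$, so

$$
Y\text{ is feasible for }I'\iff Y\cup\{s\}\text{ is feasible for }I. \tag{3}
$$

In particular, $I'$ is admissible.

**Theorem 1.** *The main algorithm is an $\alpha$-approximation algorithm for PCIP, where $\alpha=\max\{f,p+1\}$. It uses $O(mn^2)$ arithmetic operations.*

*Proof.* We show by induction on $n$ that the output $T$ is a minimal feasible set and that $c(T)\le\alpha c(X)$ for every feasible set $X$. This is clear if the algorithm stops in Step 1, which it does on every admissible instance with $n=0$. Otherwise, apply the induction hypothesis to $I'$.

The set $T$ is feasible by (3) and Step 4. It contains $s$ only if $T\setminus\{s\}$ is infeasible. For $j\in T'$, the set $(T'\setminus\{j\})\cup\{s\}$ is infeasible by (3) and the minimality of $T'$, and hence so is its subset $T\setminus\{j\}$. Thus $T$ is minimal.

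Let $X$ be feasible for $I$. By (3), $X\setminus\{s\}$ is feasible for $I'$. Since $c'_s=0$, the induction hypothesis gives $c'(T)\le\alpha c'(X)$. Lemma 1 gives $w(T)\le\alpha w(X)$. Therefore

$$
c(T)=c'(T)+\delta w(T)\le\alpha c'(X)+\alpha\delta w(X)=\alpha c(X).
$$

Each recursive call removes a column and does $O(mn)$ work of its own, so the total is $O(mn^2)$. □

For rational data the numbers also keep polynomial length. The weights in each call depend only on $U$, $d$, $p$ and the set of removed columns, so they can be scaled to integers $W_j$ of polynomial length. Step 2 multiplies a common denominator of the costs by $W_s$ and increases no cost.

## 3 Weights

In this section we define $w$ and prove Lemma 1. We say that row $i$ *forces* column $e$ if $N\setminus\{e\}$ violates row $i$. In that case every set satisfying the row contains $e$. For each row $i$, define a vector $a_i=(a_{ij})_{j\in N}$ as follows.

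- If row $i$ forces some column, choose one such column $e$. Set $a_{ie}=1$, and $a_{ij}=0$ for $j\ne e$.
- Otherwise, set $a_{ij}=\min\{1,\,u_{ij}/d_i\}$ for all $j\in N$.

The weights are

$$
w_j=\min\Big\{k,\ \sum_{i\in M}a_{ij}\Big\}\qquad(j\in N). \tag{4}
$$

Using the row sums $u_i(N)$, they can be computed in $O(mn)$ time.

*Proof of Lemma 1.* (a) We use the fact that $\sum_j\min\{b,z_j\}\ge\min\{b,\sum_jz_j\}$ for nonnegative $b$ and $z_j$. If $X$ satisfies row $i$, then $a_i(X)\ge1$, either because $X$ contains the forced column or by this fact with $b=1$. A feasible set $X$ satisfies at least $k$ rows, so the same fact with $b=k$ gives

$$
w(X)\ge\min\Big\{k,\ \sum_{i\in M}a_i(X)\Big\}=k.
$$

(b) Every weight is at most $k$, so we may assume that $|T|\ge\alpha+1$. Let $q_i$ be the fraction of the columns $j\in T$ for which $T\setminus\{j\}$ satisfies row $i$. By minimality, each $T\setminus\{j\}$ satisfies at most $k-1$ rows, so $\sum_{i\in M}q_i\le k-1$. It suffices to show that

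$$
a_i(T)\le 1+(\alpha-1)q_i\qquad\text{for every } i\in M, \tag{5}
$$

because summing (5) and using $m=k+p$ yields

$$
w(T)\le\sum_{i\in M}a_i(T)\le m+(\alpha-1)(k-1)=(p+1)+\alpha(k-1)\le\alpha k.
$$

Inequality (5) is immediate if $a_i(T)\le1$, so let $a_i(T)>1$. Then row $i$ forces no column, and $a_{ij}=\min\{1,u_{ij}/d_i\}$. It follows that $T$ satisfies row $i$ and that $|T\cap N_i|\ge2$. If $q_i=1$, then (5) holds because $a_i(T)\le|N_i|\le\alpha$.

In the remaining case, $T\setminus\{j\}$ violates row $i$ for some $j\in T$, and so

$$
a_i(T)\le \frac{u_i(T\setminus\{j\})}{d_i}+1<2.
$$

Since $j$ is not forced, $N\setminus\{j\}$ satisfies the row. Hence some column of $N_i$ lies outside $T$. Thus $2\le|T\cap N_i|\le\alpha-1$, and in particular $\alpha\ge3$. Deleting a column of $T\setminus N_i$ from $T$ leaves row $i$ satisfied, so

$$
q_i\ \ge\ 1-\frac{|T\cap N_i|}{|T|}\ \ge\ 1-\frac{\alpha-1}{\alpha+1}\ =\ \frac{2}{\alpha+1}\ \ge\ \frac1{\alpha-1}.
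$$

The right-hand side of (5) is therefore at least $2$, and (5) follows. □

## 4 Conclusion

We have reproved the theorem of [9] that PCIP can be approximated within $\max\{f,p+1\}$. Under the weights (4), every minimal feasible set already achieves this ratio, and the local ratio induction transfers the bound to arbitrary nonnegative costs. No column of an optimal solution has to be guessed, which removes one layer of the proof and a factor $n$ from the running time bound.
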